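# A Short Convergence Proof for the Potra–Sheng Method for the $P_*$-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Potra and Sheng for their large-step infeasible-interior-point method. On a solvable $P_*(\kappa)$-matrix linear complementarity problem, the gap and the residual tend to zero linearly from every positive starting point, at a rate no worse than the original explicit one. A suitably large starting point gives $O((1+\kappa)^2n\ln(\epsilon_0/\epsilon))$ iterations. If there is a strictly complementary solution and each factorization may be reused $I$ times, the method either stops at a solution or the gap has Q-order at least $I+2$. The local proof needs neither Hoffman's error bound, nor the optimal partition, nor a comparison with exact Newton directions. We exclude one boundary value of a parameter, $\alpha_{\max}=1$, for which we show that the method can stall.

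**Key Words:** linear complementarity problems, $P_*$-matrices, infeasible-interior-point algorithm, simplified Newton method, polynomiality, Q-order.

**Abbreviated Title:** A short proof for a large-step method.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z=(x,s)\ge0$ such that

$$F(z):=(xs,\;Mx-s+q)=0. \tag{1.1}$$

Products, quotients and roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The solution set is $\mathcal F^*$, and a solution is *strictly complementary* if $x+s>0$.

Following Kojima, Megiddo, Noma and Yoshise [5], we write $M\in P_*(\kappa)$, where $\kappa\ge0$, if $u^TMu\ge-4\kappa\sum_i\max\{u_i[Mu]_i,0\}$ for all $u$. We assume this property, except in Section 4, and use it in the form

$$u\,(Mu)\le h,\quad h\ge0\quad\Longrightarrow\quad u^TMu\ge-4\kappa\,e^Th. \tag{1.2}$$

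Potra and Sheng [10] gave a method for (1.1) that starts at any positive point, does not use $\kappa$, and factors one matrix per iteration. Their main result has a global part [10, Theorem 3.4], which gives a linear rate and an iteration bound, and a local part [10, Theorem 6.2], which gives Q-order $I+2$. We prove both parts for the same algorithm, as Theorems 3.4 and 6.2 below, and we recover their infeasibility test.

The fast–safe–improve structure of the method comes from Wright and Zhang [11], who treated monotone problems. Gonzaga and Bonnans [2] obtained high order from a reused Jacobian for another monotone method. More recently, Lee and Yun [6] proved an iteration bound of the same order for a class of full-Newton-step infeasible methods. Ma, Végh and Vladu [7] simplified the analysis of feasible path following and improved its dependence on $\kappa$. These two papers bound the complexity of other algorithms.

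The main simplification here is in the local part. In [10] it takes nine lemmas. They locate a nearby solution by Hoffman's theorem [3], bound the exact Newton direction, and compare it with the computed direction on each block of the optimal partition. We replace this by three observations.

1. The comparison point need not be nonnegative, since any zero of $F$ will do. If $z^*$ is strictly complementary, then $F$ vanishes on $z^*+\ker F'(z^*)$, so an orthogonal projection supplies such a point.
2. Since $F$ is quadratic, one identity compares the computed direction with this point. The exact Newton direction is not needed.
3. The error of a step is a product of two vectors whose norms are already bounded. No blockwise estimates are needed.

The global part keeps the usual outline. Lemma 3.1 is the standard argument of [10, Lemma 3.1]. Lemma 3.2 is a single inequality, proved by the argument of [5], that replaces the four estimates which [10] quotes from Ji and Potra [4]. The step length then follows from convexity.

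Comparing a Newton step with a nearby solution is also an existing idea. It is used for exact directions in [10, Lemma 5.2], and for Levenberg–Marquardt methods in [12] and, with a reused Jacobian, in [1]. No result of these papers is assumed below.

## 2 The Large-step Infeasible-interior-point Algorithm

For $z=(x,s)$ and $\Delta=(u,v)$, put $z*\Delta=su+xv$. This product is symmetric and bilinear, and

$$F'(z)\Delta=(z*\Delta,\;Mu-v),\qquad \|z*\Delta\|\le\|z\|\,\|\Delta\|. \tag{2.1}$$

We write $r=s-Mx-q$, $\mu=x^Ts/n$ and $D=\operatorname{diag}\sqrt{s/x}$, and set

$$\mathcal F_\epsilon=\{z\ge0:\ x^Ts\le\epsilon,\ \|r\|\le\epsilon\}.$$

A starting point $z^0>0$ determines $\tau_0=\mu_0$, $p=x^0s^0/\tau_0$ and $\rho_0=\min_ip_i$. Thus $e^Tp=n$, $\rho_0\le1$ and $\|p\|\ge\sqrt n$. The parameters are an integer $I\ge0$ and numbers

$$0<\alpha_{\min}<\alpha_{\max}<1,\quad 0<\beta_{\min}<\beta_{\max},\quad 0<\rho<\gamma<1,\quad \rho<\bar\rho<1,\quad \omega>1.$$

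The value $\alpha_{\max}=1$ is admitted in [10], but convergence can then fail (see Section 7).

For $t=0,1,\dots$ let

$$\alpha_t=\alpha_{\min}+\gamma^t(\alpha_{\max}-\alpha_{\min}),\qquad \beta_t=\beta_{\max}-\gamma^t(\beta_{\max}-\beta_{\min}),$$

$$W_t=\{w\in\mathbb R^n:\ w\ge\alpha_tp,\ \|w-p\|\le\beta_t\}.$$

These sets are compact and convex. If $\mathbb B$ is the closed unit ball, the definitions give

$$p+m\mathbb B\subset W_t,\qquad W_t+c\gamma^t\,\mathbb B\subset W_{t+1}, \tag{2.2}$$

where

$$m=\min\{(1-\alpha_{\max})\rho_0,\ \beta_{\min}\},\qquad c=(1-\gamma)\min\{(\alpha_{\max}-\alpha_{\min})\rho_0,\ \beta_{\max}-\beta_{\min}\}.$$

A *state* is a triple $(z,\tau,t)$ such that

$$z>0,\qquad \psi:=\tau/\tau_0\in(0,1],\qquad r=\psi r^0,\qquad xs\in\tau W_t.$$

For example, $(z^0,\tau_0,0)$ is a state. Every state satisfies

$$xs\ge\alpha_t\rho_0\tau e,\qquad \alpha_{\min}\tau\le\mu\le(1+\beta_{\max})\tau. \tag{2.3}$$

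Iteration $k$ begins at a state $(z^k,\tau_k,t_k)$. All its steps use the matrix $F'(z^k)$, which is nonsingular by Lemma 3.2 below. A step from $(z,\tau,t)$ is either *fast*, with $\lambda=0$ and $t_+=t+1$, or *safe*, with $\lambda\in(0,1)$ and $t_+=t$. It is computed as follows.

- Find $\Delta=(u,v)$ from
$$F'(z^k)\Delta=(\lambda\tau p-xs,\ (1-\lambda)r). \tag{2.4}$$
- Put $z(\theta)=z+\theta\Delta$ and $\tau(\theta)=(1-(1-\lambda)\theta)\tau$.
- Take the largest $\bar\theta\in[0,1]$ such that $x(\theta)s(\theta)\in\tau(\theta)W_{t_+}$ for all $\theta\in[0,\bar\theta]$.
- The result is $(z^+,\tau_+,t_+)$, with $z^+=z(\bar\theta)$ and $\tau_+=\tau(\bar\theta)$.

A safe step that opens an iteration uses

$$\lambda=\frac{A+\beta_t}{A+\omega\beta_t},\qquad A=\nu+\frac{\alpha_t\rho_0\|D^{-1}r\|}{\sqrt\tau}. \tag{2.5}$$

With $\nu=\|p\|$ this is the rule [10, (3.8)]. Our proofs hold for every fixed $\nu\ge\sqrt n$.

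**Algorithm 2.1** (Potra and Sheng). *Start from $(z^0,\tau_0,0)$. For $k=0,1,\dots$, while $z^k\notin\mathcal F_\epsilon$:*

1. *Compute the fast step, and take it if $\tau_+\le\rho\tau$. Otherwise take the safe step given by (2.5).*
2. *(**improve**) Repeat at most $I$ times. Compute the fast step, and take it if $\tau_+\le\rho\tau$. Otherwise compute a safe step with any $\lambda\in(0,1)$, take it if $\tau_+\le\bar\rho\tau$, and leave the loop if not.*
3. *Call the current state $(z^{k+1},\tau_{k+1},t_{k+1})$.*

*Stop at once if a step gives $\tau_+=0$.*

The stopping test printed in [10] has $\mu$ in place of $x^Ts$ and is repeated inside **improve**. This can only end a run earlier.

**Lemma 2.2** *A step from a state leads either to a state with $\tau_+\le\tau$ or, if $\tau_+=0$, to a solution.*

*Proof.* By (2.4), the residual at $z(\theta)$ is $(\tau(\theta)/\tau_0)r^0$. For $0\le\theta<\bar\theta$ we have $x(\theta)s(\theta)>0$, so $z^+\ge0$ by continuity. Finally, $x^+s^+\in\tau_+W_{t_+}$ is positive if $\tau_+>0$ and zero otherwise. $\square$

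## 3 Global Convergence and Polynomial Complexity

In this section we assume $\mathcal F^*\neq\emptyset$. Fix any $z^*\in\mathcal F^*$ and put

$$\zeta=\frac{e^T(z^0*z^*)}{n\tau_0},\qquad \Gamma=(1+4\kappa)(2+\beta_{\max}+\zeta),\qquad R=\|r^0/s^0\|_\infty,\qquad \chi=1+\sqrt{1+2\kappa}.$$

The $P_*(\kappa)$ property enters only through the next two lemmas.

**Lemma 3.1** *Every state satisfies*

$$\psi\,e^T(z*z^0)+(1-\psi)\,e^T(z*z^*)\le(1+4\kappa)\big[x^Ts+(\psi+(1-\psi)\zeta)n\tau\big]\le\Gamma n\tau. \tag{3.1}$$

*Proof.* The point $\bar z=\psi z^0+(1-\psi)z^*\ge0$ has the same residual as $z$, so $s-\bar s=M(x-\bar x)$. With $h=xs+\bar x\bar s$ we have $(x-\bar x)(s-\bar s)=h-z*\bar z\le h$. Hence (1.2) gives $e^T(z*\bar z)\le(1+4\kappa)e^Th$. This is the first inequality, because $\bar x^T\bar s=(\psi+(1-\psi)\zeta)n\tau$. The second follows from (2.3). $\square$

**Lemma 3.2** *If $z>0$ and $F'(z)(u,v)=(a,b)$, then*

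$$\|(Du,D^{-1}v)\|\le\chi\,\big(\|a/\sqrt{xs}\|+\|D^{-1}b\|\big).$$

*In particular, $F'(z)$ is nonsingular.*

*Proof.* Let $f=Du$ and $g=D^{-1}Mu=D^{-1}v+D^{-1}b$. Their sum is $y=a/\sqrt{xs}+D^{-1}b$. Since $u\,(Mu)=fg\le y^2/4$, (1.2) gives $f^Tg\ge-\kappa\|y\|^2$. Thus

$$\|(f,g)\|^2=\|y\|^2-2f^Tg\le(1+2\kappa)\|y\|^2,$$

and the triangle inequality finishes the proof. $\square$

The progress of a safe step is measured by the constants

$$\delta=\frac12\left(\frac{\chi\,\omega\beta_{\max}}{\alpha_{\min}\rho_0}\right)^2,\qquad \sigma=\min\Big\{1,\frac m\delta\Big\}\;\frac{(\omega-1)\beta_{\min}}{\nu+\sqrt{\alpha_{\max}\rho_0}\;\Gamma Rn+\omega\beta_{\max}}. \tag{3.2}$$

**Lemma 3.3** *A safe step that opens an iteration gives $\tau_+\le(1-\sigma)\tau$.*

*Proof.* Here $z=z^k$. Write $\alpha=\alpha_t$ and $\beta=\beta_t$, and note that $\alpha\rho_0\le1$. The first block on the right of (2.4) is $-(1-\lambda)\tau p-(xs-\tau p)$. From $xs\in\tau W_t$ we get

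$$\Big\|\frac{\tau p}{\sqrt{xs}}\Big\|\le\sqrt{\frac{n\tau}\alpha}\le\frac{\nu\sqrt\tau}{\alpha\rho_0},\qquad \Big\|\frac{xs-\tau p}{\sqrt{xs}}\Big\|\le\frac{\beta\sqrt\tau}{\alpha\rho_0}.$$

Rule (2.5) says that $(1-\lambda)A+\beta=\lambda\omega\beta$. By Lemma 3.2, therefore,

$$\|uv\|\le\frac12\|(Du,D^{-1}v)\|^2\le\frac{\chi^2\tau}2\left(\frac{(1-\lambda)A+\beta}{\alpha\rho_0}\right)^2\le\lambda\tau\delta.$$

Now

$$x(\theta)s(\theta)=(1-\theta)\tau\cdot\frac{xs}\tau+\theta\lambda\tau\cdot\Big(p+\frac{\theta\,uv}{\lambda\tau}\Big).$$

The two weights add up to $\tau(\theta)$. For $\theta\le\min\{1,m/\delta\}$, both vectors lie in the convex set $W_t$, by (2.2). Hence $\bar\theta\ge\min\{1,m/\delta\}$.

Next, (3.1) gives $\|xr\|\le R\,\psi\,x^Ts^0\le\Gamma Rn\tau$. Since $D^{-1}r=xr/\sqrt{xs}$, (2.3) yields $A\le\nu+\sqrt{\alpha\rho_0}\,\Gamma Rn$. As $1-\lambda=(\omega-1)\beta/(A+\omega\beta)$, we conclude that $(1-\lambda)\bar\theta\ge\sigma$. $\square$

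**Theorem 3.4** *Let $M\in P_*(\kappa)$, $\mathcal F^*\ne\emptyset$ and $z^0>0$. Put $\epsilon_0=\max\{(1+\beta_{\max})(x^0)^Ts^0,\ \|r^0\|\}$.*

*(i) For $\epsilon=0$, Algorithm 2.1 either stops at a solution or generates an infinite sequence with $(x^k)^Ts^k\to0$ and $r^k\to0$.*

*(ii) For $\epsilon>0$, it reaches $\mathcal F_\epsilon$ within*

$$K_\epsilon=\left\lceil\frac{|\ln(\epsilon/\epsilon_0)|}{|\ln\max\{1-\sigma,\rho\}|}\right\rceil$$

*iterations.*

*Proof.* The opening step of each iteration multiplies $\tau$ by at most $\max\{1-\sigma,\rho\}$, and no step increases $\tau$. By (2.3), every state has $\max\{x^Ts,\|r\|\}\le\epsilon_0\tau/\tau_0$. $\square$

For $\nu=\|p\|$ this contains [10, Theorem 3.4] with its explicit constant $\theta^*$. Indeed, $\theta^*$ of [10, (3.12)] is obtained from $\sigma$ by replacing

- the factor $\chi^2/2$ in $\delta$ by $\omega(\chi^4/4+1/8)^{1/2}$, and
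- the factor $\sqrt{\alpha_{\max}\rho_0}\,\Gamma$ by $\alpha_{\max}\sqrt{\rho_0/\alpha_{\min}}\,(1+4\kappa)(1+\beta_{\max})(2+\zeta)$.

Both replacements are larger, so $\sigma\ge\theta^*$.

In the corollaries the parameters other than $\nu$ are fixed, and $0<\epsilon\le\epsilon_0/2$. If $\rho_0=\Omega(1)$, then (3.2) gives

$$K_\epsilon=O\Big((1+\kappa)\big[\nu+(1+\kappa)(2+\zeta)Rn\big]\ln(\epsilon_0/\epsilon)\Big). \tag{3.3}$$

**Corollary 3.5** *In Theorem 3.4, let $\rho_0=\Omega(1)$, $\nu=O(\sqrt n)$ and $(1+\kappa)(2+\zeta)R=O(1/\sqrt n)$. Then $K_\epsilon=O((1+\kappa)\sqrt n\ln(\epsilon_0/\epsilon))$.*

This is immediate from (3.3). The condition on $\nu$ is absent from [10, Corollary 3.5]. Section 7 shows that it cannot be dropped.

**Corollary 3.6** *In Theorem 3.4, let $\nu=\|p\|$, $x^0=\rho_pe$ and $s^0=\rho_de$, where*

$$\rho_p\ge\|x^*\|_1/n,\qquad \rho_d\ge\max\{\rho_p\|Me\|_\infty,\ \|q\|_\infty,\ \|s^*\|_1/n\}$$

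*for some $z^*\in\mathcal F^*$. Then $K_\epsilon=O((1+\kappa)^2n\ln(\epsilon_0/\epsilon))$.*

*Proof.* Here $p=e$, $\zeta\le2$ and $R\le3$. Apply (3.3). $\square$

## 4 Infeasibility Detection

Now let $M$ and $q$ be arbitrary, and choose $\kappa\ge0$ and $\bar\rho_p,\bar\rho_d,\epsilon>0$. Define $\bar\Gamma$ and $\bar K_\epsilon$ as in Section 3, with $\zeta$ replaced by

$$\bar\zeta=(\bar\rho_d\|x^0\|+\bar\rho_p\|s^0\|)/(n\tau_0).$$

Multiplied by $\psi$, the test of [10, Theorem 4.1] reads

$$\psi\,e^T(z*z^0)>(1+4\kappa)\big[x^Ts+(\psi+(1-\psi)\bar\zeta)n\tau\big]. \tag{4.1}$$

**Theorem 4.1** *Let Algorithm 2.1 also stop at the start of iteration $k$ if (4.1) holds, if $F'(z^k)$ is singular, or if $k=\bar K_\epsilon$. If the final point is not in $\mathcal F_\epsilon$, then either $M\notin P_*(\kappa)$ or no solution has $\|x^*\|\le\bar\rho_p$ and $\|s^*\|\le\bar\rho_d$. If $M\in P_*(\kappa)$, then the final point is in $\mathcal F_\epsilon$ or satisfies (4.1).*

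*Proof.* Let $M\in P_*(\kappa)$. Lemma 3.2 does not use solvability, so $F'(z^k)$ is nonsingular. Lemma 3.3 uses solvability only through the bound $\psi x^Ts^0\le\Gamma n\tau$, which holds with $\bar\Gamma$ whenever (4.1) fails. So, as in Theorem 3.4, the run reaches $\mathcal F_\epsilon$ within $\bar K_\epsilon$ iterations unless (4.1) stops it. A solution within the stated bounds has $\zeta\le\bar\zeta$, and then (3.1) rules out (4.1). $\square$

Estimate (3.3) and Corollary 3.5 hold for $\bar K_\epsilon$ with $\bar\zeta$ in place of $\zeta$. Corollary 3.6 holds with $\bar\rho_p/\sqrt n$ and $\bar\rho_d/\sqrt n$ in place of $\|x^*\|_1/n$ and $\|s^*\|_1/n$, since then $\bar\zeta\le2$.

## 5 Technical Results

In this section and the next, $M\in P_*(\kappa)$ and the fixed solution $z^*$ is strictly complementary. Constants, including those in $O(\cdot)$, may depend on the problem, $z^0$, $z^*$ and the parameters. They do not depend on $k$ or on the state.

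We first find a zero of $F$ near each state. It may have negative components.

**Lemma 5.1** *For every state with $\tau\le\tau_0/2$ there is $d\in\mathbb R^{2n}$ with $F(z-d)=0$ and $\|d\|=O(\tau)$.*

*Proof.* Let $J=F'(z^*)$. Since $F(z^*)=0$, every $z\in\mathbb R^{2n}$ satisfies

$$J(z-z^*)=(z*z^*,\,-r). \tag{5.1}$$

At the given state the right side is $O(\tau)$, because $z*z^*\ge0$, $e^T(z*z^*)\le2\Gamma n\tau$ by (3.1), and $r=\psi r^0$. Let $J^\dagger$ be the pseudoinverse of the fixed matrix $J$, and put $d=J^\dagger J(z-z^*)$. Then $\|d\|=O(\tau)$, and $\hat z=z-d$ satisfies $J(\hat z-z^*)=0$.

By (5.1), $\hat z$ has zero residual and $s^*\hat x+x^*\hat s=0$. For each $i$ exactly one of $x_i^*$ and $s_i^*$ is nonzero, so $\hat x_i\hat s_i=0$. Thus $F(\hat z)=0$. $\square$

**Lemma 5.2** *Let $\tau_k\le\tau_0/2$, and let the state $(z,\tau,t)$ be reached from $(z^k,\tau_k,t_k)$ by $j$ fast steps of iteration $k$, where $0\le j\le I$. Then the fast direction $\Delta$ at this state satisfies*

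$$\|\Delta\|=O(\tau),\qquad\text{and moreover}\qquad \|z-z^k\|=O(\tau_k).$$

*Proof.* By (3.1), $e^T(z^k*z^0)\le\Gamma n\tau_0$, so the points $z^k$ are bounded. By (2.3), the entries of $1/\sqrt{xs}$, $D=\operatorname{diag}(s/\sqrt{xs})$ and $D^{-1}=\operatorname{diag}(x/\sqrt{xs})$ at $z^k$ are therefore $O(\tau_k^{-1/2})$. Lemma 3.2 gives

$$\|F'(z^k)^{-1}(a,0)\|=O(\|a\|/\tau_k). \tag{5.2}$$

Take $d$ from Lemma 5.1. Since $F$ is quadratic, $F(z)=F(z)-F(z-d)=F'(z-d/2)\,d$. The fast direction solves $F'(z^k)\Delta=-F(z)$, and hence

$$F'(z^k)(\Delta+d)=\big((z^k-z+d/2)*d,\ 0\big). \tag{5.3}$$

Put $\ell=\tau_k+\|z-z^k\|$. As $\|d\|=O(\tau)$ and $\tau\le\tau_k\le\ell$, relations (2.1), (5.2) and (5.3) give

$$\|\Delta\|\le\|d\|+\|\Delta+d\|\le C_1\,\ell\,\tau/\tau_k$$

for a constant $C_1$ that serves for every state of the iteration. In particular $\|\Delta\|\le C_1\ell$, so a fast step multiplies $\ell$ by at most $1+C_1$. Initially $\ell=\tau_k$. Thus $\ell\le(1+C_1)^I\tau_k$, and both claims follow. $\square$

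## 6 Local Convergence

The length of the fast steps is controlled by $\xi_k=\tau_k/\gamma^{t_k}$.

**Lemma 6.1** *There is a constant $C$ such that, under the hypotheses of Lemma 5.2, the fast step gives $\tau_+\le C\xi_k\tau$.*

*Proof.* Since $z^k*\Delta=-xs$ and $\Delta*\Delta=2uv$, we have

$$x(\theta)s(\theta)=(1-\theta)xs+\theta\,\big(z-z^k+\tfrac\theta2\Delta\big)*\Delta.$$

By Lemma 5.2 and (2.1), the last term has norm at most $C_2\tau_k\tau$ for $\theta\in[0,1]$, where $C_2>0$ is a constant. Put $C=C_2/(c\gamma^I)$, and recall that $t\le t_k+I$. If $1-\theta\ge C\xi_k$, this norm is at most $(1-\theta)\tau\,c\gamma^t$, and (2.2) gives

$$x(\theta)s(\theta)\in(1-\theta)\tau\,(W_t+c\gamma^t\mathbb B)\subset\tau(\theta)W_{t+1}.$$

Hence $\tau_+/\tau=1-\bar\theta\le C\xi_k$. $\square$

**Theorem 6.2** *Let $M\in P_*(\kappa)$, let (1.1) have a strictly complementary solution, and let $z^0>0$ and $\epsilon=0$. Unless Algorithm 2.1 stops at a solution, every sufficiently late iteration consists of $I+1$ fast steps, and $\mu_k\to0$ with Q-order at least $I+2$, that is,*

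$$\liminf_{k\to\infty}\frac{\ln\mu_{k+1}}{\ln\mu_k}\ge I+2.$$

This is the notion of Q-order used in [10, (6.5)]; see also [8].

*Proof.* An accepted fast step multiplies $\tau/\gamma^t$ by at most $\rho/\gamma<1$. An opening safe step multiplies it by at most $1-\sigma$, and no safe step increases it. Hence $\tau_k\le\xi_k\to0$.

Once $\tau_k\le\tau_0/2$ and $C\xi_k\le\rho$, Lemma 6.1 shows, for $j=0,\dots,I$ in turn, that the next fast step is accepted. Then $t_{k+1}=t_k+I+1$ and

$$\tau_{k+1}\le(C\xi_k)^{I+1}\tau_k,\qquad\text{so that}\qquad \xi_{k+1}\le(C/\gamma)^{I+1}\,\xi_k^{\,I+2}.$$

The second inequality gives $\liminf\,\ln\xi_{k+1}/\ln\xi_k\ge I+2$. The first gives $\tau_{k+1}/\tau_k\to0$, so $(\ln\tau_k)/k\to-\infty$. By (2.3) and $t_k\le(I+1)k$, both $\ln\mu_k$ and $\ln\xi_k$ equal $\ln\tau_k+O(k)$. Their ratio therefore tends to $1$, which proves the theorem. $\square$

## 7 Concluding Remarks

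- **The iterates have the same order.** For an infinite run in Theorem 6.2, Lemma 5.2 gives $\|z^{k+1}-z^k\|=O(\tau_k)$. So $z^k$ tends to a solution $z^\infty$, with $\|z^k-z^\infty\|=O(\tau_k)$. Conversely, $\alpha_{\min}\rho_0\tau_k\le\|x^ks^k-x^\infty s^\infty\|=O(\|z^k-z^\infty\|)$. Thus $\|z^k-z^\infty\|$ also has Q-order at least $I+2$. Results of this kind are due to Potra [9].

- **The condition $\alpha_{\max}<1$ is needed.** Take $\alpha_{\max}=1$, $n=1$, $M=0$, $q=1/(1-\rho)$ and $z^0=(1,1)$. The problem has the solution $(0,q)$, and (2.4) gives $(u,v)=(1-\lambda)(-q,\,q-1)$. The fast step is rejected because $x(1-\rho)=0$. A safe step has $x(\theta)s(\theta)=\tau(\theta)+\theta^2uv<\tau(\theta)$ for $\theta>0$, so $\bar\theta=0$. The algorithm never moves.

- **The condition on $\nu$ in Corollary 3.5 is needed.** Let $M$ be the identity, $q=0$, $I=0$ and $\nu=\|p\|$. Take $x^0=s^0=\sqrt p$ with $p=(\frac{n+1}2,\frac12,\dots,\frac12)$, so that $\rho_0=1/2$, $R=0$ and $\|p\|>n/2$. Then $x=s$ throughout, and the fast direction is $u=v=-x/2$.

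  A fast step of length $1-\rho$ would move $xs/\tau$ by at least $\alpha_{\min}\|p\|(1-\rho)^2/(4\rho)$. For large $n$ this exceeds $2\beta_{\max}$, so every step is safe and $\tau_+/\tau\ge\lambda=1-O(1/n)$. For $\epsilon=\epsilon_0/n^2$ the method then needs $\Omega(n\ln n)$ iterations, not $O(\sqrt n\ln n)$. Choosing $\nu=\sqrt n$ in (2.5) gives the bound of [10, Corollary 3.5] under its original hypotheses on the starting point.
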